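# Validating Failure-Rate Forecasts from Times to Failure: A Study on Reliability Growth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Context**: Conservative Bayesian Inference (CBI) starts from a belief such as "with 99% confidence, the failure rate is at most $\epsilon$". Zhao et al. suggest that a well-calibrated software reliability growth model could supply this belief. However, calibration is checked on times to failure, and rates are never observed.

**Objective**: We ask whether good forecasts of times vouch for a model's statements about rates and, if not, how many failures it takes to check those statements.

**Method**: We optimise over all the rate distributions that a calibrated record allows. Potential theory in a half-plane with two slits then yields an audit and a matching lower bound.

**Results**: Forecasts of times can be perfectly calibrated while bounds asserted with certainty are wrong by a factor $r$ in a fraction $1/r$ of cases. Telling bounds that are wrong with frequency $\alpha$ from bounds that are wrong by a factor $r$ with frequency $2\alpha$ takes $\alpha^{-2r/(r-1)+o(1)}$ failures. We find the exact exponent for all other tolerances too. For 99% statements and $r=2$, more than 43 million failures are necessary.

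**Conclusion**: Records of realistic length cannot closely validate high-confidence statements about rates. Calibration on times does support a weaker belief, for which we solve the CBI problem exactly.

## 1. Introduction

CBI reports the worst posterior confidence among all priors that satisfy a few stated beliefs [3]. In their study of autonomous vehicles, Zhao, Salako, Strigini, Robu and Flynn [1] show that prior confidence $\theta$ in a small bound $\epsilon$ on the failure rate can greatly reduce the road testing required. The difficulty is to justify $\theta$.

Section 6 of [1] considers taking this belief from a *software reliability growth model* (SRGM) whose past confidence statements have proved correct. It notes that one would have to translate between predicted rates and observable times, and leaves the matter there.

We ask how much evidence that translation takes. In the usual SRGM setting the software changes after each failure, so each statement about a rate is tested by a single waiting time. No individual statement can be confirmed. One might still hope that a long record shows how *often* the statements are right, at the usual statistical cost of $\eta^{-2}$ observations for precision $\eta$. We show that the cost is a higher power of $1/\eta$, and determine that power.

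The contributions are:

*1)* A sharp account of what the standard calibration check, the u-plot, implies about rates (Theorem 1).

*2)* The exact CBI bound that follows from this check alone (Theorem 2).

*3)* The main result: the exact exponent of the number of failures needed by the best possible audit, at every confidence level, tolerance and margin (Theorem 3). The audit that attains it needs no assumption about how the rates evolve.

*4)* A proof that an audit with a fine tolerance must sometimes count a longer failure-free run against the forecaster (Proposition 1).

Section 2 sets up the model. Sections 3 and 4 treat the u-plot and general audits. Section 5 discusses some fallacies, and Sections 6 and 7 cover related work and conclusions. The longer proofs are in the appendices.

## 2. Reliability forecasts & failure processes

Version $i$ of the software has an unknown failure rate $\Lambda_i>0$. Before it runs, a forecaster announces a distribution $G_i$ for this rate, and a bound $\epsilon_i$ with
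$$G_i((0,\epsilon_i])\ge\theta=1-\alpha,\qquad 0<\theta\le1 .$$
Given the past, the forecast and $\Lambda_i$, the time (or mileage) $T_i$ to the next failure is exponential with rate $\Lambda_i$. Put
$$X_i=\Lambda_i/\epsilon_i,\qquad Z_i=\epsilon_iT_i .$$
The bound is right when $X_i\le1$, and *wrong by a factor $r$* when $X_i\ge r$. Throughout, $r>1$. The assessor sees $Z_i$, which is exponential with rate $X_i$.

The forecast implies a survival function $S_i(t)=\int e^{-\lambda t}\,dG_i(\lambda)$. The *u-plot* [4, 5] is the distribution function of the numbers $u_i=1-S_i(T_i)$.

For a forecast drawn at random from the record, we drop the index and write $F$ for the law of $X$. We call the u-plot *perfect* if $u$ is uniform. We call it *conservative* if $\Pr(u\le v)\le v$ for all $v\in[0,1]$, so that early failures are no more common than predicted. Section 3 treats these probabilities as known, and Section 4 deals with finite records. A unit mass at $x$ is written $\delta_x$.

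## 3. CBI from a calibrated u-plot

### 3.1. From times to rates

**Q1: If the u-plot is good, how often can the bounds on the rate be wrong?**

**Theorem 1.**

*(a) For every $r>1$ there is a forecaster whose $u_i$ are independent and uniform, but who, with probability $1/r$, asserts with certainty a bound that is wrong by a factor $r$.*

*(b) If the u-plot is conservative, then*
$$\int e^{-tx}\,dF(x)\ge\theta e^{-t}\quad\text{for all }t\ge0. \tag{1}$$
*The supremum of $\Pr(X\ge r)$ over forecasters with a conservative u-plot is*
$$\beta_*=\inf_{t>0}\frac{1-\theta e^{-t}}{1-e^{-rt}}\ \ge\ \alpha+\frac{\theta}{r}. \tag{2}$$

The proof is in Appendix A. Raising the stated confidence, even to 100%, never brings $\beta_*$ below $1/r$.

**Q2: What can CBI claim from a conservative u-plot?**

Suppose the assessor regards the current version as typical of the record, and so adopts (1) as the only constraint on the prior. The version runs for $n$ miles without failure. The required bound on its rate is $p>\epsilon$. Put $\rho=p/\epsilon$, $\nu=n\epsilon$ and $t_0=\log(1/\theta)/(\rho-1)$.

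**Theorem 2.** *Over all priors satisfying (1), the infimum of $\Pr(\Lambda\le p\mid n\text{ failure-free miles})$ is $1/(1+O)$, where*
$$O=\max_{0\le x\le1}e^{-\nu(\rho-x)}K(x),\qquad K(x)=\inf_{t>t_0}\frac{e^{t(1-x)}-\theta}{\theta-e^{t(1-\rho)}}. \tag{3}$$
*The infimum is approached by priors that arise from forecasters with conservative u-plots.*

The proof is in Appendix B. It also shows that $O=K(0)e^{-np}$ whenever $K(0)$ is attained at some $t_*$ with $\nu\le t_*/(1-\theta e^{-t_*})$.

### 3.2. Numerical examples

For $\theta=0.99$, formula (2) gives $\beta_*\approx0.57$ at $r=2$ and $\beta_*\approx0.148$ at $r=10$.

The main example of [1] has $\theta=0.9$, $p=1.09\times10^{-8}$ and $\rho=100$. Taking $\theta$ at face value, 95% posterior confidence needs 69 million failure-free miles. If only the u-plot supports $\theta$, then $K(0)\approx0.1533$, and 98 million miles are needed.

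For $\theta=0.99$, $\rho=10$ and the same $p$, the face-value argument needs no testing at all. Theorem 2 requires 109 million miles.

## 4. Auditing confidence statements about rates

The u-plot is only one summary of the record. We now allow any *audit*, meaning any rule, possibly randomised, that sees $m$ forecasts with their failure times and then passes or fails the forecaster.

### 4.1. The optimal exponent

**Q3: How many failures does the best audit need?**

Fix $\beta>\alpha$. Let $m^*(\alpha,\beta,r)$ be the least $m$ for which some audit has the following property. Whenever the pairs $(X_i,Z_i)$ are independent and the $X_i$ have a common law $F$,
$$\Pr(\text{pass})\ge0.95\ \text{ if }F((1,\infty))\le\alpha,\qquad
\Pr(\text{pass})\le0.05\ \text{ if }F([r,\infty))\ge\beta. \tag{4}$$
Passing such an audit supports the belief "the rate is below $r\epsilon$ with confidence $1-\beta$", which has the form used in [1]. Some margin $r>1$ is unavoidable, since no finite record separates the rate 1 from all rates just above it.

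For $1<x<s<\infty$, put
$$\zeta=\sqrt{\frac{x^2-1}{s^2-x^2}},\qquad \phi_s(x)=\frac2\pi\arctan(s\zeta),\qquad \psi_s(x)=\frac2\pi\arctan\zeta .$$
Their limits as $s\to\infty$ are $\phi_\infty(x)=\frac2\pi\arccos(1/x)$ and $\psi_\infty=0$. For $a\in[0,\infty]$, with the convention $\infty\cdot0=0$, define
$$\gamma(a,r)=\sup_{r<s\le\infty}\ \inf_{1<x\le r}\ \frac{2\,(1-a\,\psi_s(x))}{\phi_s(x)-\psi_s(x)}. \tag{5}$$

**Theorem 3.** *Fix $r>1$. Let $\eta=\beta-\alpha\to0$, with $0\le\alpha\le1/2$ and $\log\alpha/\log\eta\to a$, where this ratio is $\infty$ if $\alpha=0$. Then*
$$m^*(\alpha,\beta,r)=\eta^{-\gamma(a,r)+o(1)} .$$
*In particular,*
$$\gamma(0,r)=\frac{\pi}{\arcsin\frac{r-1}{r+1}},\qquad \gamma(1,r)=\frac{2r}{r-1},\qquad \gamma(\infty,r)=\frac{\pi}{\arccos\frac1r}. \tag{6}$$
*Moreover:*

*(i) The exponent is attained by comparing an average $\frac1m\sum_i f(Z_i)$ with a threshold. This audit remains valid when rates and forecasts depend arbitrarily on the past. Specifically, each of the events "it fails, and at most $\alpha m$ bounds are wrong" and "it passes, and at least $\beta m$ bounds are wrong by a factor $r$" has probability at most $0.05$.*

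*(ii) The exponent is unchanged if every version is run until its $k$th failure, for any fixed $k$.*

The proof is in Appendix C. The idea is that the expected score $\mathbb E[f(Z)\mid X=x]$ is analytic in the half-plane $\operatorname{Re}x>0$. A useful score must be nearly flat on $(0,1]$, rise across $(1,r)$, and not rise too much afterwards. An analytic function can do this only if its rise is tiny compared with its size elsewhere in the half-plane, and that size governs the noise.

### 4.2. Numerical examples

| What is checked | Cost | $r=1.5$ | $r=2$ | $r=3$ | $r=10$ |
|---|---|---|---|---|---|
| Fixed $\alpha>0$, tolerance $\eta\to0$ | $\eta^{-\gamma}$ | 15.60 | 9.24 | 6 | 3.28 |
| $\alpha$ against $2\alpha$, with $\alpha\to0$ | $\alpha^{-\gamma}$ | 6 | 4 | 3 | 2.22 |
| Never wrong against $\beta\to0$ | $\beta^{-\gamma}$ | 3.74 | 3 | 2.55 | 2.14 |

*Table 1: The exponents $\gamma$ in (6). If rates were observable, the three rows would have exponents 2, 1 and 1.*

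**Q4: Does this matter at ordinary confidence levels?**

It does. Appendix D proves that
$$m^*(0.01,\,0.02,\,2)>4.3\times10^7,\qquad m^*(0,\,0.14,\,2)>640. \tag{7}$$
With observable rates, the first task would be a binomial test on roughly 1,600 versions.

The Waymo record analysed in [2] has 528 disengagements. By the second bound, no audit of that length can reliably separate bounds that are always right from bounds that are wrong by a factor 2 in 14% of cases.

## 5. Potential fallacies in validating forecasts

*a) "Longer failure-free runs can only be good news."* Call an audit *monotone* if lengthening any $T_i$, with the forecasts held fixed, never lowers the chance of passing.

**Proposition 1.** *If $\beta<\beta_*$, no monotone audit of any length satisfies (4).*

*Proof.* Apply Lemma 1 of Appendix A to $F=\beta_*\delta_r+(1-\beta_*)\delta_0$, with $(1-\kappa)\beta_*\ge\beta$. Let the forecaster always announce the distribution $G$ of that lemma and the bound 1. The audit must pass if the rates follow $G$, and fail if they follow $F_\kappa$. But the times are stochastically longer under $F_\kappa$, so a monotone audit passes at least as often. ∎

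Thus any audit that establishes confidence above $1-1/r$ must sometimes penalise a longer run. The reason is that very reliable versions can conceal the early failures of unreliable ones.

*b) "A few failures per version will be enough."* By Theorem 3(ii), no fixed number changes the exponent. A logarithmic number does.

To see this, let $b=\log r/(r-1)$, and flag a version if the mean of its $k$ scaled times is at most $b$. By Chernoff's bound, a version with $X\le1$ or $X\ge r$ is misclassified with probability at most $e^{-k(b-1-\log b)}$. This is below $\eta/4$ for some $k=O(\log(1/\eta))$, and counting flags over $O(\beta/\eta^2)$ versions then achieves (4). For $\beta=2\alpha$, freezing each version in this way cuts the total to $O(\alpha^{-1}\log(1/\alpha))$ failures.

*c) "A successful audit vouches for the latest version."* An audit establishes a frequency over the record. Treating the latest version as typical of that record is a separate assumption, and the warning in [1] about it still applies.

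## 6. Related work

CBI originates in [3]. Later extensions cover claims of improvement [6], changes of context [7] and the fidelity of operational data [8]. These take beliefs about unobserved failure probabilities as inputs. Theorem 2 instead starts from a constraint on observable times.

The u-plot and recalibration were developed for SRGMs in [4, 5]. It is known that uniform $u_i$ do not make a forecaster ideal [9]. Theorem 1 quantifies the consequence for the hidden rate.

Mixtures of exponentials can be estimated consistently [10]. On a logarithmic scale this is deconvolution with supersmooth noise, where the classical convergence rates are logarithmic [11]. Brennan, Vinayak and Jamieson [12] estimate the mass of a mixing distribution above a threshold. Their general sample bound involves a minimum distance, which they evaluate for two-point Gaussian mixtures. Theorem 3 gives exact polynomial exponents, with no smoothness or parametric assumption on $F$.

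That linear scores and two-point lower bounds nearly match in convex problems is due to Juditsky and Nemirovski [13] and Polyanskiy and Wu [14]. This principle guides our proof, but it leaves the rate as an optimisation problem to be solved in each model. Complex analysis was used to solve such problems in [14, 15].

The closest analytic result is that of Brown and Grabovsky [16]. They find the exponent $\gamma_0=\frac2\pi\arcsin(1/r)$ for extrapolating a completely monotone or Hardy-class function from $[0,1]$ to $r$. Our case $\alpha=0$ has the same one-slit geometry, and $\gamma(\infty,r)=2/(1-\gamma_0)$. Allowing the forecaster to be wrong occasionally adds a second slit with a free endpoint. To our knowledge, the resulting formula (5) is new.

## 7. Conclusions & future work

Calibration on times and calibration on rates are different properties. The first is cheap to check and gives exactly the CBI bound (3). The second can be checked only at the cost given by Theorem 3. An assessor who wants a prior from an SRGM can therefore use (3), accept a wide margin $r$, or have versions frozen for longer.

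Three problems remain:

*(i)* determining the factor $\eta^{o(1)}$ in Theorem 3, and tuning the score for short records;

*(ii)* extending Theorem 2 to testing in which failures occur;

*(iii)* allowing for spurious and missing events, which are common in disengagement data.

## Appendix A. Statement and proof of Theorem 1

**Problem**: Maximise $\Pr(X\ge r)$ subject to a conservative u-plot.

**Solution**: The supremum is (2), and a perfect u-plot already permits $1/r$.

We first show that (1) loses nothing, apart from a limit.

**Lemma 1.** *Let $F$ be a law with bounded support in $[0,\infty)$ that satisfies (1), and let $0<\kappa<1$. Let $F_\kappa$ be the translate by $\kappa$ of $(1-\kappa)F+\kappa\delta_0$. For some $M>1$, the law $G=\theta\delta_1+\alpha\delta_M$ satisfies*
$$\int e^{-tx}\,dF_\kappa\ge\int e^{-tx}\,dG\quad\text{for all }t\ge0 .$$
*Hence always announcing $G$ and the bound 1 gives a conservative u-plot when the rates follow $F_\kappa$.*

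*Proof.* By (1) and convexity of the exponential,
$$\int e^{-tx}dF_\kappa\ge e^{-\kappa t}\big(\theta[(1-\kappa)e^{-t}+\kappa]+\kappa\alpha\big)\ge\theta e^{-t}+\kappa\alpha e^{-\kappa t}.$$
This settles $\alpha=0$. Otherwise put $D(t)=\alpha^{-1}\big(\int e^{-tx}dF_\kappa-\theta e^{-t}\big)$. It is smooth, with $D(0)=1$ and $D(t)\ge\kappa e^{-\kappa t}$. So $-t^{-1}\log D(t)$ is bounded above, and any upper bound $M>1$ will do. ∎

*Proof of Theorem 1.* There are two stages.

*Stage 1: part (a).* Let the true rate always be 1. The function $h(v)=(rv-v^r)/(r-1)$ increases from 0 to 1 on $[0,1]$. Put $S^*(t)=h^{-1}(e^{-t})$. Then $S^*=w+(S^*)^r/r$, where $w=(1-1/r)e^{-t}$. Lagrange inversion gives
$$S^*(t)=\sum_{j\ge0}\binom{rj}{j}\frac{w^{(r-1)j+1}}{((r-1)j+1)\,r^j}.$$
By Stirling's formula the series converges for $t>0$. Its coefficients are positive and $S^*(0+)=1$. So $S^*$ is the survival function implied by some distribution $G^*$ of rates.

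Independently for each version, announce $\delta_{1/r}$ with probability $1/r$, and $G^*$ otherwise. Then
$$\Pr(S(T)\le v)=\tfrac1r v^r+\big(1-\tfrac1r\big)h(v)=v .$$
The $u_i$ are thus independent and uniform, while every forecast $\delta_{1/r}$ is wrong by a factor $r$.

*Stage 2: part (b).* Since $S(T)\ge\theta e^{-Z}$, the event $Z\le t$ implies $u\le1-\theta e^{-t}$. Hence $\Pr(Z>t)\ge\theta e^{-t}$, which is (1). It follows that
$$\Pr(X\ge r)(1-e^{-rt})\le1-\theta e^{-t},$$
so $\Pr(X\ge r)\le\beta_*$.

Conversely, $\beta_*\delta_r+(1-\beta_*)\delta_0$ satisfies (1), so Lemma 1 realises the value $(1-\kappa)\beta_*$ for every $\kappa$. The inequality in (2) follows from $1-e^{-rt}\le\min\{1,\,r(1-e^{-t})\}$. ∎

## Appendix B. Statement and proof of CBI Theorem 2

**Problem**: Subject to (1), maximise the posterior odds
$$\int_{x>\rho}e^{-\nu x}dF\Big/\int_{x\le\rho}e^{-\nu x}dF .$$

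**Solution**: The supremum is the number $O$ in (3).

*Proof.* For $t>t_0$ and $0\le x\le\rho$, put
$$\Phi(t,x)=e^{-\nu(\rho-x)}\,\frac{(e^{t(1-x)}-\theta)^+}{\theta-e^{t(1-\rho)}} .$$

*Stage 1: one constraint at a time.* Constraint (1) says that $\int(e^{t(1-x)}-\theta)\,dF\ge0$. With $w=F((\rho,\infty))$, this gives
$$w\,(\theta-e^{t(1-\rho)})\le\int_{x\le\rho}(e^{t(1-x)}-\theta)^+dF .$$
Therefore
$$\int_{x>\rho}e^{-\nu x}dF\le we^{-\nu\rho}\le\int_{x\le\rho}\Phi(t,x)e^{-\nu x}dF,$$
and the odds are at most $\inf_t\max_x\Phi$.

*Stage 2: exchanging the extrema.* Sion's theorem [17] gives $\inf_t\max_x\Phi=\max_x\inf_t\Phi$ for a continuous function that is quasi-convex in $t$ on an interval and quasi-concave in $x$ on a compact interval.

In $x$, our $\Phi$ is log-concave on the interval where it is positive, and zero elsewhere. In $t$, the set $\{\Phi\le c\}$ for $c\ge0$ is given by
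$$e^{t(1-x)}+c'e^{t(1-\rho)}\le\theta(1+c'),\qquad c'=ce^{\nu(\rho-x)},$$
and so is an interval. The theorem therefore applies. For $x>1$ we have $\inf_t\Phi=0$, so the common value is $O$.

*Stage 3: a worst-case prior.* Take a maximiser $x$ in (3), and let $F=w\delta_\rho+(1-w)\delta_x$ with $w/(1-w)=K(x)$. For $t>t_0$, (1) holds by the definition of $K$. For $t\le t_0$, it holds because $e^{-t\rho}\ge\theta e^{-t}$. The laws $F_\kappa$ of Lemma 1 move the upper atom just above $\rho$, and their odds tend to $O$ as $\kappa\to0$. ∎

For the simplification in Section 3.1, note that $\partial_x\log\Phi(t_*,0)=\nu-t_*/(1-\theta e^{-t_*})$. If this is at most zero, log-concavity gives $O\le\Phi(t_*,0)=K(0)e^{-np}$. The reverse inequality is immediate from (3).

## Appendix C. Statement and proof of Theorem 3

**Problem**: Find the limit of $\log m^*/\log(1/\eta)$.

**Solution**: The limit is $\gamma(a,r)$.

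*Proof.* Stage 1 sets up a slit domain. Stages 2 and 3 prove the lower bound, with any fixed number $k$ of failures per version. Stages 4–6 build an audit that uses one failure per version. Stage 7 shows that the bounds meet. Positive constants $c,C$ may depend on the fixed parameters, but not on $\eta$ or $L$.

*Stage 1: the slit half-plane.* For $1<s\le\infty$, let
$$\Omega=\{\operatorname{Re}z>0\}\setminus\big((0,1]\cup[s,\infty)\big).$$
The right slit is absent when $s=\infty$. This domain is simply connected. On it, let $Q(z)=\sqrt{(z^2-1)(1-z^2/s^2)}$, positive on $(1,s)$. Differentiation shows that
$$\phi_s(z)=\frac2\pi\int_1^z\frac{dw}{wQ(w)},\qquad\psi_s(z)=\frac2\pi\int_1^z\frac{w\,dw}{sQ(w)} .$$
These formulas continue both functions analytically to $\Omega$.

On the slits and the imaginary axis, $Q$ is imaginary, so both real parts are constant along each of these boundary pieces. Within each quadrant, $\psi_s$ has a limit at 0 and $\phi_s$ has a limit at infinity. Hence
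$$(\operatorname{Re}\phi_s,\operatorname{Re}\psi_s)=
\begin{cases}(0,0)&\text{on }(0,1],\\(1,1)&\text{on }[s,\infty),\\(1,0)&\text{on }i\mathbb R\setminus\{0\}.\end{cases} \tag{8}$$
Both real parts are bounded on $\Omega$, because $z\phi_s'$ and $z\psi_s'$ are bounded near 0 and infinity.

*Stage 2: a signed measure that is almost invisible.* Fix $s\in(r,\infty]$ and $A>0$ such that $2A$ is less than the infimum in (5). By compactness, there is $\kappa>0$ such that
$$W:=\kappa+A(\phi_s-\psi_s)+a\psi_s\le1\quad\text{on }[1,r].$$
By (8), $\operatorname{Re}W$ equals $\kappa$ on the left slit, $\kappa+a$ on the right slit, and $\kappa+A$ on the imaginary axis.

Choose $N$ with $q=r^{1/N}\le s/r$. Put $x_j=q^j$ and
$$\Psi(z)=\eta^{W(z)}\sum_{j=1}^N\frac{\eta^{1-W(x_j)}}{z-x_j}\Big(\frac{1+x_j}{1+z}\Big)^{k+1}.$$
This function has residue $\eta$ at each $x_j$ and satisfies $\Psi(\bar z)=\overline{\Psi(z)}$. Since $W(x_j)\le1$, away from the poles we have
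$$|\Psi(z)|\le C\eta^{\operatorname{Re}W(z)}(1+|z|)^{-k-2}.$$

Let $\tau$ be the signed measure with an atom $\eta$ at each $x_j$ and density $-\pi^{-1}\operatorname{Im}\Psi(x+i0)$ on the slits. Its total variation is at most $C\eta^\kappa$ on the left slit, and at most $C\eta^{a+\kappa}$ on the right slit.

Apply the residue theorem to $z^ke^{-tz}\Psi(z)$ in $\Omega$, for $t\ge0$. The integrand is $O(|z|^{-2})$ on large arcs and is bounded near $0$, $1$ and $s$. So
$$D_\tau(t):=\int x^ke^{-tx}\,d\tau(x)=-\frac1{2\pi}\int_{\mathbb R}H(y)e^{-ity}\,dy,\qquad H(y)=(iy)^k\Psi(iy).$$
The formulas of Stage 1 give $|W^{(j)}(iy)|\le C|y|^{-j}$ for $1\le j\le k$. For small $\eta$ and $0\le j\le k$, it follows that
$$|H^{(j)}(y)|\le C\,\eta^{A+\kappa}\log^j(1/\eta)\,|y|^{k-j}(1+|y|)^{-k-2}.$$
The derivatives of order below $k$ vanish at 0, so $H$ has $k$ weak derivatives in $L^2(\mathbb R)$. Plancherel's theorem gives
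$$\int_0^\infty(1+t)^{2k}D_\tau(t)^2\,dt\le C\eta^{2A}. \tag{9}$$

*Stage 3: two records that look alike.* Let $\tilde\tau$ be the image of $\tau$ under $x\mapsto x/q$, and put $\sigma=\tau-\tilde\tau$. Since $D_{\tilde\tau}(t)=q^{-k}D_\tau(t/q)$, bound (9) also holds for $\sigma$.

The atoms of $\sigma$ telescope to $\eta\delta_r-\eta\delta_1$. The rest of $\sigma$ consists of two parts, each of total mass zero. One lies on $(0,1]$ and the other on $[s/q,\infty)\subset[r,\infty)$. Thus $\sigma$ vanishes on $(1,r)$, and
$$\sigma((0,1])=-\eta,\qquad\sigma([r,\infty))=\eta .$$
For small $\eta$, its negative part satisfies $\sigma^-((0,1])\le1/4$ and $\sigma^-([r,\infty))\le\alpha$. The second bound holds because $\alpha=\eta^{a+o(1)}$ when $s<\infty$, and because there is no right slit when $s=\infty$.

Form a probability law $F_{\rm good}$ as follows. Start with $\sigma^-$, add mass at $r$ until $[r,\infty)$ has mass $\alpha$, and spread the remaining mass uniformly on $(0,1]$. This remainder is at least $1/4$. Then $F_{\rm bad}=F_{\rm good}+\sigma$ is also a probability law, and
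$$F_{\rm good}((1,\infty))=\alpha,\qquad F_{\rm bad}([r,\infty))=\beta .$$
In both cases, let the forecaster always announce $F_{\rm good}$ and the bound 1.

The sum of a version's $k$ times is sufficient for its rate. Its densities in the two cases satisfy
$$d_{\rm bad}(t)-d_{\rm good}(t)=\frac{t^{k-1}D_\sigma(t)}{(k-1)!},\qquad
d_{\rm good}(t)\ge\frac{t^{k-1}}{4(k-1)!}\int_0^1x^ke^{-tx}dx\ge\frac{c\,t^{k-1}}{(1+t)^{k+1}} .$$
By (9), $\chi^2:=\int(d_{\rm bad}-d_{\rm good})^2/d_{\rm good}\le C\eta^{2A}$.

Relative entropy is at most $\chi^2$, adds over independent observations, and cannot increase when the record is reduced to a verdict. So (4) requires
$$m\chi^2\ge0.9\log19. \tag{10}$$
Hence $m^*\ge c\eta^{-2A}$. Optimising $s$ and $A$ gives $\liminf\log m^*/\log(1/\eta)\ge\gamma(a,r)$.

*Stage 4: a Green potential.* We now choose $s$, $A$ and $W$ afresh. For a parameter $v\ge\sqrt r$, put
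$$s=\max(r,v),\qquad x_0=\min(r,v),\qquad W=A\Big(\phi_s-\frac{s}{v^2}\psi_s\Big),$$
where $A=A_v$ is fixed by $W(x_0)=1$. Put $a_v=W(s)=A(1-s/v^2)$, so that $W=A(\phi_s-\psi_s)+a_v\psi_s$. We have
$$W'(z)=\frac{2A}{\pi}\,\frac{1-z^2/v^2}{zQ(z)} .$$
So $W$ increases on $[1,v]$ and decreases on $[v,s]$. Consequently
$$W\le1\ \text{ on }[1,r],\qquad\operatorname{Re}W\le a_v\ \text{ on }[r,\infty). \tag{11}$$

The function $U=A-\operatorname{Re}W$ extends to a bounded continuous function on the right half-plane. It tends to 0 at every boundary point other than 0 and infinity.

On the upper edges of the left and right slits, $Q$ equals $i|Q|$ and $-i|Q|$ respectively. Since $1\le v\le s$, we get $W'=-i|W'|$ on both. Thus $U$ decreases at rate $|W'|$ on leaving either side of a slit. In the sense of distributions, this means that
$$\Delta U=-2\pi\mu,\qquad d\mu=\pi^{-1}|W'(y)|\,dy\ \text{ on the slits}.$$
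So $U$ is superharmonic, and it is non-negative by the extended minimum principle.

By the Riesz decomposition [18], $U$ is the Green potential of $\mu$ plus a harmonic function lying between 0 and $U$. That harmonic function is bounded and has boundary value zero except at two points, so it vanishes. Therefore
$$U(x)=\int\Gamma(x,y)\,d\mu(y),\qquad\Gamma(x,y)=\log\Big|\frac{x+y}{x-y}\Big|,\qquad x>0 .$$

In the variable $\log y$, the density of $\mu$ has finite positive limits at both ends. It is bounded apart from at most inverse-square-root singularities at 1 and $s$. So an interval of logarithmic length $\ell$ has mass at most $C(\ell+\sqrt\ell)$.

*Stage 5: discretising the potential.* For large $L$, choose increasing points $y_j$ $(j\in\mathbb Z)$ in the slits with $\mu([y_j,y_{j+1}])=2/L$. The number of these points in any interval $I$ differs from $L\mu(I)/2$ by at most 1. The points tend geometrically to 0 and infinity, so the Blaschke product
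$$B(z)=\prod_j\Big(\frac{z-y_j}{z+y_j}\Big)^2$$
converges in the right half-plane. There $|B|\le1$, and $B\ge0$ on the positive axis.

For $x>0$, let $I_h=\{y>0:\Gamma(x,y)>h\}$. This is an interval, with logarithmic length at most $Ce^{-h}$ when $h\ge1$. We have
$$-\log B(x)=2\int_0^\infty\#\{j:y_j\in I_h\}\,dh,\qquad U(x)=\int_0^\infty\mu(I_h)\,dh .$$
Restrict the first integral to $h\le2\log L$. The part of the second beyond that point is at most $C/L$. Hence $-\log B(x)\ge LU(x)-4\log L-C$, that is,
$$B(x)\le CL^4e^{-LU(x)}\quad\text{for all }x>0. \tag{12}$$

Now let $x\in[x_0-2/L,\,x_0-1/L]$. Then $\Gamma(x,y)\le\log L+C$ for every $y$ in the slits, so $-\log B(x)\le LU(x)+2\log L+C$. Also, $W'$ is bounded just to the left of $x_0$: this is clear if $x_0<s$, and if $x_0=s$ then $v=s$ and $W'$ tends to 0. So $U(x)\le A-1+C/L$, and on this interval
$$B(x)\ge cL^{-2}e^{-L(A-1)}. \tag{13}$$

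Put $g(z)=\int_0^zB(w)(1+w)^{-2}dw$. On the positive axis, $g$ increases from 0 to $g(\infty)\le1$. From (11)–(13),
$$g(1)\le CL^4e^{-LA},\qquad g(r)\ge cL^{-3}e^{-L(A-1)},\qquad g(\infty)-g(r)\le CL^4e^{-L(A-a_v)}. \tag{14}$$

*Stage 6: the audit.* Integration along rays gives $|g(z)|\le|z|$ and $|g(z)-g(\infty)|\le1/|z|$ in the right half-plane. So
$$P(z)=\frac{g(z)}z-\frac{g(\infty)}{1+z}\quad\text{satisfies}\quad|P(z)|\le2\min(1,|z|^{-2}).$$
By Laplace inversion along $\operatorname{Re}z=\delta$, with $\delta\downarrow0$, $P$ is the Laplace transform of a real function bounded by $4/\pi$. Adding $g(\infty)e^{-t}$ to that function gives a score $f$ with
$$|f|\le3,\qquad\mathbb E[f(Z)\mid X=x]=\int_0^\infty f(t)\,xe^{-xt}dt=g(x).$$

Suppose that $a_v<a$, or that $a_v=a=0$. Take $L=(1+\kappa)\log(1/\eta)$, with $\kappa>0$ so small that $a+(1+\kappa)(1-a_v)>1$. By (14), for small $\eta$,
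$$\frac{g(1)+\alpha\,(g(\infty)-g(r))}{g(r)}\le CL^7\big(e^{-L}+\alpha e^{(a_v-1)L}\big)\le\frac\eta2 .$$
This separates the two cases:

- If at most $\alpha m$ bounds are wrong, then $\frac1m\sum_i g(X_i)\le g(1)+\alpha g(\infty)\le(\alpha+\eta/2)g(r)$.
- If at least $\beta m$ bounds are wrong by a factor $r$, then $\frac1m\sum_i g(X_i)\ge(\alpha+\eta)g(r)$.

Let the audit pass exactly when
$$\frac1m\sum_{i=1}^mf(Z_i)\le\Big(\alpha+\frac{3\eta}4\Big)g(r).$$
The variables $f(Z_i)-g(X_i)$ are martingale differences whose conditional ranges have length at most 6. By the Azuma–Hoeffding inequality, each event in (i) has probability at most $\exp(-m\eta^2g(r)^2/288)$. The same bound, with $\int g\,dF$ in place of $g(X_i)$, applies to the two errors in (4).

So $m=\lceil864/(\eta g(r))^2\rceil$ suffices. Using (14) and letting $\kappa\to0$, we obtain
$$\limsup\frac{\log m^*}{\log(1/\eta)}\le2A_v. \tag{15}$$

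*Stage 7: the bounds meet.* We claim that $2A_v\le\gamma(a_v,r)$. By (11),
$$A_v(\phi_s-\psi_s)\le1-a_v\psi_s\quad\text{on }[1,r].$$
If $v>r$, then $s=v$ is admissible in (5), and the claim follows.

If $v\le r$, then $s=r$, and the inequality reads
$$A_v(\arctan r\zeta-\arctan\zeta)\le\frac\pi2-a_v\arctan\zeta\quad\text{for all }\zeta>0 .$$
The function $s'\mapsto\arctan s'\zeta-\arctan\zeta$ is concave and vanishes at $s'=1$. So the inequality persists when $r$ is replaced by $s'>r$ and $A_v$ by $A_v(r-1)/(s'-1)$. Letting $s'\downarrow r$ proves the claim.

Both $A_v$ and $a_v$ are continuous in $v$, and $a_{\sqrt r}=0$. There are three cases.

- If $a=0$, use (15) with $v=\sqrt r$.
- If $a>0$ and $a_v$ first reaches $a$ at some $v_*$, let $v\uparrow v_*$ in (15). The resulting bound is $2A_{v_*}\le\gamma(a,r)$.
- If $a_v<a$ for all $v$, let $v\to\infty$. Then $2A_v\to2/\phi_\infty(r)$, which is the term $s=\infty$ in (5).

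In each case the upper bound is at most $\gamma(a,r)$. With Stage 3, this proves the formula for $m^*$, together with (i) and (ii).

It remains to evaluate (6). At $v=\sqrt r$ we have $\zeta(x_0)=1/\sqrt r$, so
$$\frac1{A_v}=\frac2\pi\Big(\arctan\sqrt r-\arctan\frac1{\sqrt r}\Big)=\frac2\pi\arcsin\frac{r-1}{r+1}.$$
For $v<r$ we have $a_v=W(r)<W(v)=1$. So $a_v$ first reaches 1 at $v=r$, where $1/A_v=1-1/r$. The value for $a=\infty$ is the term $s=\infty$ in (5). ∎

## Appendix D. Formal analysis for Q4

Both examples come from the classical Müntz–Legendre orthogonal functions [19]. As in Stage 3, the forecaster always announces $F_{\rm good}$ and the bound 1.

*The first bound in (7).* Let
$$R(z)=\frac{(z+1)(z+2)\cdots(z+5)(z+14)}{(z-1)(z-2)\cdots(z-6)(z-12)(z-15)} .$$
Its residues $b_j$ sum to zero. To three decimal places they are:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 12 | 15 |
|---|---|---|---|---|---|---|---|---|
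| $b_j$ | −0.584 | 12.923 | −88.148 | 257.727 | −342 | 171.111 | −19.347 | 8.318 |

Put $\sigma=-\frac1{1100}\sum_jb_j\delta_{j/6}$. Then
$$\sigma([2,\infty))>0.01,\qquad\sigma^-([2,\infty))<0.01,\qquad\sigma^-((0,1])<0.402 .$$
Form $F_{\rm good}$ from $\sigma^-$ by adding mass at 2 until $[2,\infty)$ has mass $0.01$, and placing the remainder at $1/6$. This remainder exceeds $0.588$. The law $F_{\rm bad}=F_{\rm good}+\sigma$ gives $[2,\infty)$ mass above $0.02$.

Rescale time so that the rates become the integers $j$, which leaves $\chi^2$ unchanged. Then $d_{\rm good}(t)\ge0.588e^{-t}$, so
$$\chi^2\le\frac1{0.588\cdot1100^2}\sum_{i,j}\frac{ib_i\,jb_j}{i+j-1}.$$
Since $zR(z)=\sum_jjb_j/(z-j)$, we have $\sum_jjb_j/(i+j-1)=(i-1)R(1-i)$. This vanishes at every node except $i=12$. The double sum is therefore $132\,b_{12}R(-11)=1/23$. By (10),
$$m\ge0.9\log19\cdot23\cdot0.588\cdot1100^2>4.3\times10^7 .$$

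*The second bound in (7).* Take
$$F_{\rm good}=0.5\,\delta_{1/3}+0.5\,\delta_1,\qquad F_{\rm bad}=0.41\,\delta_{1/3}+0.45\,\delta_{2/3}+0.14\,\delta_2 .$$
In the variable $y=e^{-t/3}$, the good density is at least $0.5$. The two densities differ by $0.15(-0.6+6y-10y^2+5.6y^5)$. The square of the polynomial in brackets has integral $1/11$ over $[0,1]$. So $\chi^2\le0.15^2/5.5$, and (10) gives $m>640$. ∎
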